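# Attractive Markov Networks of Any Degree are Close to Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what is lost when a Markov network (MN) with no exact directed counterpart is turned into a sparse Bayes net (BN). We prove that every attractive binary pairwise MN is within $\varepsilon$ nats per observed variable of a BN with at most $k$ parents per node, where $k$ depends on $\varepsilon$ alone. The graph may be dense, the couplings may be arbitrarily strong or infinite, and any number of nodes may be hidden, while the BN contains only the observed nodes. For arbitrary totally positive distributions, with interactions of any order, we show that polylogarithmically many parents suffice. In both cases the variable order can be drawn at random. Consequently, attractive pairwise MNs on $n$ observed variables can be learned as BNs, to any fixed accuracy per variable, in polynomial time from $O(\log n)$ records.

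## 1 Introduction

Markov nets and Bayes nets have complementary strengths (Pearl, 1988). MNs describe symmetric interactions naturally, but fitting, normalizing and sampling them is hard. A BN with few parents per node is fitted by counting, needs no normalization, and is sampled in one pass. It is therefore important to know when the second kind of model can replace the first.

Gonzales and Jouve (2006) learn a BN by first recovering a MN and then directing it. Their guarantees require DAG-isomorphism, i.e., that some DAG encodes exactly the independences of the distribution. They point out two difficulties. Directing a non-chordal MN forces one to give up independences, and it is unclear how to do so while fitting the data. Also, large neighborhoods lead to statistical tests of unusably high order.

Both difficulties are severe for *attractive* MNs, in which neighbors tend to agree. A positive attractive model is faithful to its undirected graph (Fallat et al., 2017). Hence it is DAG-isomorph only if this graph is chordal, and every exact BN has in-degree at least its treewidth. A single hidden node can make the graph of the observed variables complete.

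We show that both difficulties disappear once a small loss per variable is accepted. For pairwise attractive models, a number of parents depending only on this loss suffices, whatever the graph, the potentials and the hidden nodes. Graph neighborhoods are of no use at this level of generality, so the parents are found differently. Consider a chain of variables that all depend on a common hidden cause. To predict one of them, we need a few neighbors, together with a few other variables from which to estimate the cause. Our proof shows that every pairwise attractive model behaves in this way.

Section 2 gives the definitions and states the theorem. Sections 3 and 4 construct the two kinds of parents. Section 5 combines them and derives a learning algorithm. Section 6 discusses earlier work and the limits of the result.

## 2 Background

Let $P$ be the distribution of a set $\mathcal V$ of $n\ge4$ variables with values in $\{0,1\}$. Entropies $H$, mutual informations $I$ and divergences $\mathrm{KL}$ are in nats, and $h$ is the binary entropy function. Constants in $O(\cdot)$ are absolute unless stated otherwise.

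A positive distribution is *totally positive* (MTP₂) if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We use three classical facts about such distributions (Fortuin et al., 1971; Karlin and Rinott, 1980):

- (F1) Their marginals and conditionals are MTP₂.
- (F2) $P(X=1\mid \mathbf A=\mathbf a)$ is nondecreasing in $\mathbf a$, for any variable $X$ and any set $\mathbf A$ of other variables.
- (F3) Any two nondecreasing functions have nonnegative covariance.

We call $P$ *pairwise attractive* if it is the marginal on $\mathcal V$ of a distribution $\tilde P\propto e^{f}$, on $\mathcal V$ and finitely many hidden binary variables, with

$$f(x)=\sum_a\alpha_ax_a-\sum_{a<b}J_{ab}\,|x_a-x_b|,\qquad \alpha_a\in\mathbb R,\quad J_{ab}\ge0. \tag{1}$$

Such a $P$ is MTP₂ by (F1). Examples are ferromagnetic Ising models with arbitrary fields and Boltzmann machines with nonnegative weights.

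Given an order $\prec$ on $\mathcal V$, let $X_i$ be the variable at position $i$. Let $\mathcal L_k(P,\prec)$ be the least value of $\mathrm{KL}(P\|Q)$ over BNs $Q$ on $\mathcal V$ that respect $\prec$ and have at most $k$ parents per node. The best tables are the conditionals of $P$, so

$$\mathcal L_k(P,\prec)=\sum_{i=1}^n\ \min_{A\subseteq\{1,\dots,i-1\},\ |A|\le k}\big[H(X_i\mid X_A)-H(X_i\mid X_{<i})\big]. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$, a uniformly random order satisfies $\mathbb E\,\mathcal L_k(P,\prec)\le\varepsilon n$ in each of the following cases:*

*(a) $P$ is pairwise attractive and $k\ge\exp(\varepsilon^{-C})$;*

*(b) $P$ is MTP₂ and $k\ge(\log_2n)^{\varepsilon^{-C}}$.*

Since (2) is continuous in $P$, both statements extend to limits of such distributions. Case (a) thus covers hard constraints $x_a\le x_b$. After flipping one side, it also covers the uniform distribution on the independent sets of any bipartite graph.

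## 3 Local parents search

We treat both cases together and prove the bound $O(\varepsilon n)$, which suffices after rescaling $\varepsilon$. The symbol $\mathbb E$ includes the random order, whereas $E$ and $\Pr$ refer to a fixed order. Set

$$\kappa=\varepsilon^4,\quad\delta=\kappa^3,\quad\rho=\kappa^4,\quad\eta=\rho^4,\quad R=\lceil\rho^{-2}\rceil,\quad r=\lceil\rho^{-2}\ln(2n+4)\rceil .$$

Let $(\beta,\lambda)=(1,2)$ in case (a) and $(\beta,\lambda)=(1/r,10r^2)$ in case (b). Finally, set

$$\Gamma=\lambda/\beta^2,\quad\Lambda=\lceil34\,\Gamma R\rho^{-7}\rceil,\quad T=\lceil\eta^{-2}\rceil,\quad D=2(\Lambda+1)^T/\varepsilon .$$

Our final $k$ will exceed $D$. We may assume $n>D$, since otherwise the complete BN will do.

Let $\pi_i=P(X_i=1\mid X_{<i})$. We generate $X$ from independent uniform variables $U_1,U_2,\dots$ on $(0,1)$ by setting $X_i=\mathbf 1[U_i\le\pi_i]$. By (F2) and induction, $X_i$ and $\pi_i$ are nonincreasing in $U$. The first lemma shows that it suffices to predict $\pi_i$ from a few variables together with their unobservable noises.

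**Lemma 1.** *Fix the order and $A\subseteq\{1,\dots,i-1\}$. Let $F(x_A,u_A)\in[0,1]$ be nonincreasing in $u_A$ for each $x_A$. Then*
$$E\operatorname{Var}(\pi_i\mid X_A)\le E\big(\pi_i-F(X_A,U_A)\big)^2 .$$

*Proof.* Given $X_{<i}=x$, the variables $U_j$, $j<i$, are independent. Each is uniform on $(0,\pi_j]$ if $x_j=1$ and on $(\pi_j,1)$ if $x_j=0$. Both laws increase stochastically with $\pi_j$, which is nondecreasing in $x$. Hence, for fixed $x_A$, the function $\bar F(x)=E[F\mid X_{<i}=x]$ is nonincreasing in the other coordinates.

By (F1) and (F3), $\operatorname{Cov}(\pi_i,\bar F\mid X_A)\le0$. Therefore $\operatorname{Var}(\pi_i\mid X_A)\le\operatorname{Var}(\pi_i-\bar F\mid X_A)$. The mean of the right side is at most $E(\pi_i-\bar F)^2\le E(\pi_i-F)^2$. □

Next we choose a long stretch of the order along which little is learned about a typical variable. The numbers $s_j=\mathbb E[P(X_n=1\mid X_{\le j})^2]$ are nondecreasing and lie in $[0,1]$. Put $n'=\lfloor\varepsilon n(\Lambda+1)^{-T}\rfloor\ge n/D$. Among the integers $n'(\Lambda+1)^t$, $0\le t\le T$, two consecutive ones $n_0<n_1$ satisfy $s_{n_1}-s_{n_0}\le\eta^2$.

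Call $W=\{n_0+1,\dots,n_1\}$ the *window*. Let $Z=X_{\le n_0}$ and $M_j=M_j(Z)=P(X_j=1\mid Z)$. For $j\in W$, exchanging positions $j$ and $n$ gives $\mathbb E(\pi_j-M_j)^2=s_{j-1}-s_{n_0}$. Thus

$$n_0\ge n/D,\qquad n_1\le\varepsilon n,\qquad|W|=\Lambda n_0,\qquad\mathbb E|\pi_j-M_j|\le\eta\quad(j\in W). \tag{3}$$

Position $i$ is *late* if $n_1<i\le(1-\varepsilon)n$. We write $X^z$ and $\pi_i^z$ for the values obtained by starting the generation from $Z=z$. They are functions of $U_{>n_0}$, and $E\pi_i^z=M_i(z)$.

**Lemma 2.** *Let $i$ be late. For each order and each $z$ there is a set $A(z)\subseteq\{n_0+1,\dots,i-1\}$ of size at most $k_1=D^{O(1/(\varepsilon\delta^3))}$ such that the nonincreasing functions $F^z=E[\pi_i^z\mid U_{A(z)}]$ satisfy $\mathbb E|\pi_i^Z-F^Z|\le2\delta$.*

*Proof.* We first bound the quantities
$$w_j=\mathbb E\,\frac{\operatorname{Cov}(X_i,X_j\mid X_{<j})}{\sqrt{\pi_j(1-\pi_j)}},\qquad n_0<j<i .$$
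By symmetry, $w_j$ is unchanged if $i$ is replaced by any position after $j$. Let $S=\sum_lX_l$ and $V_j=\mathbb E\operatorname{Var}(S\mid X_{\le j})$. Estimating $S$ from the random sample $X_{\le j}$ gives $V_j\le n^2/(4j)$. Moreover,
$$V_{j-1}-V_j=\mathbb E\,\frac{\operatorname{Cov}(S,X_j\mid X_{<j})^2}{\pi_j(1-\pi_j)}\ \ge\ (n-j)^2w_j^2\ \ge\ (\varepsilon n)^2w_j^2 .$$
By Cauchy–Schwarz, the $w_j$ with $t<j\le2t$ sum to at most $\sqrt{tV_t}/(\varepsilon n)\le1/(2\varepsilon)$. Hence $\sum_jw_j\le(1+\log_2D)/(2\varepsilon)$.

Fix the order and $z$, and view $G=\pi_i^z$ as a function of the binary digits of the $U_j$. For a digit $b$, let $\iota_b=E|G-G^{\oplus b}|$, where $G^{\oplus b}$ is $G$ with that digit flipped. Flipping the $t$-th digit of $U_j$ changes $X_j$ with conditional probability at most $2\min(2^{-t},\pi_j,1-\pi_j)$. These probabilities sum to at most $7\sqrt{\pi_j(1-\pi_j)}$.

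Raising $X_j$ from 0 to 1 changes $G$ by a nonnegative amount that does not depend on $U_j$. Its mean given $U_{<j}$ is $\operatorname{Cov}(X_i,X_j\mid X_{<j})/(\pi_j(1-\pi_j))$. So the average of $\sum_b\iota_b$ over the order and $z$ is at most $7\sum_jw_j$. Except with probability $\delta$, we therefore have
$$\sum_b\iota_b\le K:=4(1+\log_2D)/(\varepsilon\delta).$$
In the exceptional case take $A(z)=\emptyset$.

Otherwise we apply the argument of Friedgut (1998). The Fourier–Walsh coefficients satisfy $\sum_B|B|\,\hat G(B)^2\le K/4$. Thus the sets larger than $d=\lceil K/\delta^2\rceil$ carry weight at most $\delta^2/4$. The inequality $\sum_B3^{-|B|}\hat g(B)^2\le\|g\|_{4/3}^2$ of Bonami (1970), applied to $g=(G-G^{\oplus b})/2$, gives
$$\sum_{B\ni b,\ |B|\le d}\hat G(B)^2\le3^d\iota_b^{3/2}.$$
Keep the digits with $\sqrt{\iota_b}\ge\delta^2/(2\cdot3^dK)$. There are $e^{O(K/\delta^2)}$ of them, and the sets containing some other digit carry weight at most $\delta^2/4+\delta^2/2$. Let $A(z)$ consist of the indices $j$ for which $U_j$ has a kept digit. Then $E|G-F^z|\le\delta$. □

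The set $A(z)$ depends on $z$, whereas parent sets must be fixed. The next lemma shows that $z$ matters essentially only through the single number $M_i(z)$. Define
$$e_i(z,z')=E\,|\pi_i^z-\pi_i^{z'}|-|M_i(z)-M_i(z')|\ \ge0,$$
where the two generations use the same $U_{>n_0}$.

**Lemma 3.** *If $i$ is late and $Z,Z'$ are independent copies given the order, then $\mathbb E\,e_i(Z,Z')\le2\eta+\sqrt{2/\Lambda}=O(\delta)$.*

*Proof.* Write $x=X^Z$ and $x'=X^{Z'}$, and let
$$\Phi_j=\mathbb E\ln\frac{P((x\vee x')_{\le j})\,P((x\wedge x')_{\le j})}{P(x_{\le j})\,P(x'_{\le j})}.$$
By (F1), $\Phi_j\ge0$. Also $\Phi_{n_0}\le2\,\mathbb E H(Z)\le2n_0$.

Let $p,p',p^\vee,p^\wedge$ be the conditional probabilities of $X_j=1$ given the first $j-1$ coordinates of $x$, $x'$, $x\vee x'$ and $x\wedge x'$. The $j$-th coordinates of the last two vectors equal 1 with probabilities $\max(p,p')$ and $\min(p,p')$. The entropy terms cancel, so, identifying a number with its Bernoulli law,
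$$\Phi_{j-1}-\Phi_j=\mathbb E\big[\mathrm{KL}(\max(p,p')\,\|\,p^\vee)+\mathrm{KL}(\min(p,p')\,\|\,p^\wedge)\big].$$
By Pinsker's inequality, this is at least $\mathbb E(p^\vee-p^\wedge-|p-p'|)^2$. Some $j\in W$ has $\Phi_{j-1}-\Phi_j\le2/\Lambda$. For this $j$, (3) gives
$$\mathbb E(p^\vee-p^\wedge)\le\mathbb E|M_j(Z)-M_j(Z')|+2\eta+\sqrt{2/\Lambda}.$$

The first $j-1$ coordinates do not depend on the rest of the order. The inequality thus remains true with $M_i$ in place of $M_j$, and with $p^\vee,p^\wedge$ redefined as the probabilities of $X_i=1$ given $(x\vee x')_{<j}$ and $(x\wedge x')_{<j}$. Restart the generation from these two prefixes, using the same $U_{\ge j}$. By (F2), the two resulting values of $\pi_i$ enclose both $\pi_i^Z$ and $\pi_i^{Z'}$. Their conditional means are $p^\vee$ and $p^\wedge$. Hence $\mathbb E|\pi_i^Z-\pi_i^{Z'}|\le\mathbb E(p^\vee-p^\wedge)$. □

## 4 Global parents search

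It remains to estimate $M_i(Z)$, a function of $n_0$ variables, from a bounded number of variables. We show that, for a typical threshold $\theta$, the events $\{M_j\ge\theta\}$ fall into few classes of near-duplicates. Otherwise they could be perturbed independently at a cost too small for the information created. The two cases of Theorem 1 differ only in the price of this perturbation.

Fix the order and place the hidden variables last, each with its own noise $U_a$. In case (b) there are no hidden variables, and we set $\tilde P=P$ and $f=\ln P$. A *policy* is a family $Y$ of measurable functions $Y_a(U_{\le a})\in\{0,1\}$, one for each node. With $\gamma(u)=\ln((1-u)/u)$, define
$$\operatorname{cost}(Y)=\ln\sum_xe^{f(x)}-E\Big[f(Y)+\sum_a\gamma(U_a)Y_a\Big].$$

Since $\gamma$ decreases and $\int_0^t\gamma=h(t)$, we have $E[\gamma(U_a)Y_a]\le H(Y_a\mid U_{<a})\le H(Y_a\mid Y_{<a})$. Therefore
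$$\operatorname{cost}(Y)\ge\mathrm{KL}(\operatorname{law}(Y)\,\|\,\tilde P)\ge0. \tag{4}$$
The first inequality is an equality for $X^z$, continued through the hidden nodes, so $\operatorname{cost}(X^z)=-\ln P(z)$. Since $\tilde P$ is MTP₂,
$$\operatorname{cost}(Y\vee Y')+\operatorname{cost}(Y\wedge Y')\le\operatorname{cost}(Y)+\operatorname{cost}(Y'). \tag{5}$$

For $y,y'\in\{0,1\}^r$, let $\bar y$ be the average of the coordinates of $y$, and let $\operatorname{dist}(y,y')$ be the fraction of coordinates in which they differ.

**Lemma 4.** *Let $Y^1,\dots,Y^r$ be policies of average cost $c$, and write $y_a=(Y_a^1,\dots,Y_a^r)$. Let $\psi:\{0,1\}^r\to[0,1]$ be 1-Lipschitz for $\operatorname{dist}$ and vanish on the two constant vectors. There is a distribution over policies $Y$, of mean cost at most $\lambda c$, under which the mean of $Y_a$ is $\bar y_a+\beta\psi(y_a)$ for every $a$ and every value of $U$.*

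*Proof.* *Case (a).* The functions $\varphi^\pm(y)=\bar y\pm\psi(y)$ take values in $[0,1]$, and
$$|\varphi^+(y)-\varphi^+(y')|+|\varphi^-(y)-\varphi^-(y')|=2\max\big(|\bar y-\bar y'|,\ |\psi(y)-\psi(y')|\big)\le2\operatorname{dist}(y,y').$$
Draw $\tau$ uniformly in $(0,1)$ and put $Y_a^\pm=\mathbf 1[\varphi^\pm(y_a)>\tau]$. Average the cost over $\tau$ and the sign. The linear terms equal their averages over $Y^1,\dots,Y^r$. By the display, the penalties $J_{ab}|Y_a-Y_b|$ from (1) do not exceed their averages. So the mean costs of $Y^+$ and $Y^-$ sum to at most $2c$. Both are nonnegative, and we take $Y=Y^+$.

*Case (b).* By (5), sorting a list of policies pointwise does not increase its total cost. So, for $t$ between 1 and the length of the list, the policy "at least $t$ members equal 1" costs at most that total.

Let $N_a=\sum_lY_a^l$. For an integer $t$ and a Boolean function $g$ on $\{0,1\}^r$, let $Y_a^{t,g}$ equal 1, $g(y_a)$ or 0 according as $N_a>t$, $N_a=t$ or $N_a<t$. Fix $1\le t<r$ and put $\mu(g)=\operatorname{cost}(Y^{t,g})$. By (4) and (5), $\mu$ is nonnegative and submodular, hence subadditive under $\vee$ and $\wedge$.

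Constant functions have $\mu\le rc$. The $l$-th coordinate gives the policy $\mathbf 1[N_a+Y_a^l\ge t+1]$, of cost at most $2rc$. Its negation gives $\mathbf 1[N_a-Y_a^l\ge t]$, of cost at most $rc$.

We now follow Razborov (1992). Let $g_d$ be a uniformly random Boolean function of the first $d$ coordinates, let $g',g''$ be independent copies of it, and let $x$ be coordinate $d+1$. Both $(g'\wedge x)\vee(g''\wedge\neg x)$ and $(g'\vee x)\wedge(g''\vee\neg x)$ are distributed as $g_{d+1}$. Subadditivity followed by submodularity gives
$$2E\mu(g_{d+1})\le2E\mu(g_d)+\mu(x)+\mu(\neg x).$$
Thus $E\mu(g_r)\le\frac52r^2c$. Any fixed $g$ equals
$$\big(g_r\wedge\neg(g\oplus g_r)\big)\vee\big(\neg g_r\wedge(g\oplus g_r)\big),$$
and each of the four constituents is uniformly random. Hence $\mu(g)\le10r^2c$.

Finally, draw $t$ uniformly in $\{0,\dots,r-1\}$ and $\tau$ uniformly in $(0,1)$, and use $Y^{t,g}$ with $g=\mathbf 1[\psi>\tau]$. For $t=0$ this is the policy $\mathbf 1[N_a\ge1]$, of cost at most $rc$. The mean of $Y_a^{t,g}$ is $\bar y_a+\psi(y_a)/r$. □

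For $\theta\in(0,1)$ and $j\in W$, let $\mathcal E_j=\{M_j\ge\theta\}$. Call $j$ *good*, for this order and this $\theta$, if
$$E|\pi_j-M_j|+\rho^2\Pr(|M_j-\theta|\le\rho^2)\le\rho^3/8. \tag{6}$$
For a random order and a uniform $\theta$, the left side has mean at most $3\rho^4$ by (3). So $j$ is good except with probability $24\rho$. The *distance* between two events is the probability of their symmetric difference.

**Lemma 5.** *Fix the order and $\theta$. Let $B$ be a set of good positions whose events $\mathcal E_j$ are at distance at least $3\rho$ from one another, from the empty event and from the sure event. Then $|B|\le32\,\Gamma n_0\rho^{-6}$.*

*Proof.* Draw $z_1,\dots,z_r$ independently from the law of $Z$, and take $Y^l=X^{z_l}$. For $j\in B$, let $c_j=(\mathbf 1[M_j(z_l)\ge\theta])_{l\le r}$. Choose an interval $\mathcal I\subseteq[0,1]$ of length $\rho^2$ containing $\theta$, and put
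$$b_j=E_U\big[\mathbf 1[U_j\in\mathcal I]\operatorname{dist}(y_j,c_j)\big].$$

The variables $X_j$ and $\mathbf 1[U_j\le M_j]$ differ with probability $E|\pi_j-M_j|$. When $U_j\in\mathcal I$, the latter differs from $\mathbf 1[M_j\ge\theta]$ only if $|M_j-\theta|\le\rho^2$. So by (6), the mean of $b_j$ over the draws is at most $\rho^3/8$.

By the inequalities of Hoeffding and Markov, each of the following fails with probability at most $1/4$:

1. The $c_j$ are at distance at least $2\rho$ from one another and from the constant vectors.
2. The average cost of the $Y^l$ is at most $4n_0$.
3. $\sum_{j\in B}b_j\le|B|\rho^3/2$.

Fix draws satisfying all three. The functions $\psi_j(y)=\max(0,\rho-\operatorname{dist}(y,c_j))$ have disjoint supports and vanish on the constant vectors. The numbers $a_j=E_U\psi_j(y_j)$ satisfy $a_j\ge\rho^3-b_j$, so their average is at least $\rho^3/2$.

Draw $\sigma$ uniformly in $\{0,1\}^B$. The function $\sum_j\sigma_j\psi_j$ is a maximum of 1-Lipschitz functions, so Lemma 4 applies to it. Let $Y$ be the output of the resulting random policy. By (4) and the convexity of divergence,
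$$I(\sigma;Y)\le E_\sigma\mathrm{KL}(\operatorname{law}(Y\mid\sigma)\,\|\,\tilde P)\le4\lambda n_0 .$$
On the other hand, switching $\sigma_j$ from 0 to 1 raises the probability of $Y_j=1$ by $\beta a_j$. The independence of the $\sigma_j$ and Pinsker's inequality give
$$I(\sigma;Y)\ge\sum_jI(\sigma_j;Y_j)\ge\sum_j\beta^2a_j^2/2\ge\beta^2|B|\rho^6/8 .$$
Comparing the two bounds proves the lemma. □

**Lemma 6.** *Let $i$ be late. For each order there is a function $\hat M_i$ of at most $k_2=O(\rho^{-3})$ window variables such that $\mathbb E|\hat M_i-M_i|=O(\sqrt\rho)$.*

*Proof.* Fix the order and $\theta$, and take a maximal set $B$ as in Lemma 5. The event of every good position is within $3\rho$ of an event from $B$, the empty event or the sure event. This divides the good positions into at most $34\,\Gamma n_0\rho^{-6}$ classes of diameter at most $6\rho$. Split each class into groups of size $R$. By the choice of $\Lambda$, at most $\rho|W|$ good positions are left over.

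For $j$ in a group $\mathcal Q$, guess that $\mathcal E_j$ holds when
$$\xi:=\frac1R\sum_{l\in\mathcal Q\setminus\{j\}}X_l-\theta\ \ge0 .$$
For all other $j\in W$, make a constant guess. Let $\chi=1$ on $\mathcal E_j$ and $\chi=-1$ elsewhere. Then
$$\chi\xi\ge\frac1R\sum_{l\in\mathcal Q}|M_l-\theta|-\zeta,\qquad\text{where}\quad\zeta=\frac2R\sum_{l\in\mathcal Q}\mathbf 1[\mathcal E_l\triangle\mathcal E_j]+\frac1R\Big|\sum_{l\in\mathcal Q}(X_l-M_l)\Big|+\frac1R .$$
The differences $X_l-\pi_l$ are orthogonal. With (6), this gives $E\zeta\le12\rho+R^{-1/2}+\rho^3+1/R=O(\rho)$.

A wrong guess requires either $\zeta\ge\sqrt\rho/2$, or $|M_l-\theta|\le\sqrt\rho$ for at least half of the group. Its probability is thus at most
$$O(\sqrt\rho)+\frac2R\sum_{l\in\mathcal Q}\Pr(|M_l-\theta|\le\sqrt\rho).$$
The groups are disjoint, and $\int_0^1\Pr(|M_l-\theta|\le\sqrt\rho)\,d\theta\le2\sqrt\rho$. So the error probability, averaged over $j\in W$, the order and a uniform $\theta$, is $O(\sqrt\rho)$.

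Now average the guesses for $\lceil1/\rho\rceil$ independent uniform thresholds. Since $M_j=\int_0^1\mathbf 1[M_j\ge\theta]\,d\theta$, this estimates $M_j$ with mean error $O(\sqrt\rho)$. It uses at most $k_2=R\lceil1/\rho\rceil$ window variables other than $X_j$.

The least error attainable by such an estimate depends only on three things: the set of variables in $Z$, the target variable, and the set of the other $|W|-1$ window variables. For every $j\in W$, this triple is uniformly distributed. So is the triple formed by the variables in $Z$, the variable at position $i$, and the first $|W|-1$ window variables. The bound therefore holds for $i$. □

## 5 From the Parent Sets to the Bayes Net

*Proof of Theorem 1.* Let $i$ be late. Given the order, draw $s=\lceil\kappa^{-2}\rceil$ independent copies $Z_1,\dots,Z_s$ of $Z$. Cut the real line into cells of length $\kappa$, with a uniformly random offset. Let $\ell$ be the first index for which $M_i(Z_\ell)$ lies in the cell of $\hat M_i$. Set $F=F^{Z_\ell}$, or $F=0$ if there is no such index.

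Let $A$ be the union of $A(Z_1),\dots,A(Z_s)$ and the positions used by $\hat M_i$. Once the copies and the offset are fixed, $A$ is a fixed set of at most $sk_1+k_2$ predecessors of $i$. The index $\ell$ is then a function of $X_A$, so $F$ satisfies the hypothesis of Lemma 1.

Define $\ell^*$ like $\ell$, with $M_i(Z)$ in place of $\hat M_i$. By Lemma 6, these two numbers lie in different cells with probability $O(\sqrt\rho/\kappa)=O(\kappa)$. By exchangeability of $Z,Z_1,\dots,Z_s$, the index $\ell^*$ is undefined with probability at most $(1/\kappa+2)/(s+1)=O(\kappa)$. When $\ell^*$ is defined, it does not depend on $U_{>n_0}$, and averaging over $U_{>n_0}$ gives
$$E_U|\pi_i^Z-F^{Z_{\ell^*}}|\le\kappa+\sum_{l\le s}\Big(e_i(Z,Z_l)+E_U|\pi_i^{Z_l}-F^{Z_l}|\Big).$$
Lemmas 2 and 3 now yield $\mathbb E|\pi_i-F|=O(\kappa+s\delta)=O(\kappa)$. By Lemma 1, $\mathbb E\operatorname{Var}(\pi_i\mid X_A)=O(\kappa)$.

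Since $|h(p)-h(p')|\le h(|p-p'|)\le2\sqrt{|p-p'|}$, the $i$-th term of (2) has mean at most
$$\mathbb E\big[h(E[\pi_i\mid X_A])-h(\pi_i)\big]\le2\big(\mathbb E\operatorname{Var}(\pi_i\mid X_A)\big)^{1/4}=O(\varepsilon).$$
At most $2\varepsilon n+1=O(\varepsilon n)$ positions are not late, and each contributes at most $\ln2$. The total loss is $O(\varepsilon n)$.

The number of parents is at most $\max(D,sk_1+k_2)\le(\Gamma/\varepsilon)^{\varepsilon^{-O(1)}}$. We have $\Gamma=2$ in case (a) and $\Gamma=10r^4=O(\rho^{-8}\ln^4n)$ in case (b). This gives the two stated bounds. □

Because a random order suffices, a learner needs neither the MN nor a search over orders. The following variant of K2 (Cooper and Herskovits, 1992) only counts configurations of at most $k+1$ variables.

```
Algorithm RANDOMORDERBN
Input : database of m records, integer k, accuracy ε
Output : Bayes net Q
  1. draw a uniformly random order X1, ..., Xn
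  2. foreach i do
  3.    foreach set A of at most k predecessors of Xi do
  4.       form the empirical table of Xi given A (1/2 in unseen rows)
  5.       clip its entries to [ε/2, 1 − ε/2]
  6.    keep the set and table of highest likelihood
  7. return the resulting Bayes net
End of algorithm
```

**Proposition 1.** *Let $P$, $\varepsilon$ and $k$ be as in Theorem 1, and let $C'$ be a large enough absolute constant. With $m\ge C'(2^k+k\ln n)\,\varepsilon^{-2}\ln^3(2/\varepsilon)$ independent records,* RANDOMORDERBN *returns $Q$ with $\mathbb E\,\mathrm{KL}(P\|Q)\le6\varepsilon n$. In case (a) with $\varepsilon$ fixed, it needs $O(\log n)$ records and time $O(n^{k+1}\log n)$, with constants depending only on $\varepsilon$.*

*Proof.* Let $t=\varepsilon/\ln(2/\varepsilon)$. By Hoeffding's inequality, all empirical marginals on at most $k+1$ variables are within $t$ of the true ones in $\ell_1$ norm, except with probability $n^{k+1}2^{2^{k+1}}e^{-mt^2/2}\le t$. In that case the mean log-loss of every clipped table is estimated within $\varepsilon$. Each selected table is then within $2\varepsilon$ of the best clipped one.

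Replacing any table $q$ by $(1-\varepsilon)q+\varepsilon/2$ costs at most $-\ln(1-\varepsilon)\le2\varepsilon$. Hence $\mathrm{KL}(P\|Q)\le\mathcal L_k(P,\prec)+4\varepsilon n$. The exceptional event contributes at most $tn\ln(2/\varepsilon)=\varepsilon n$. □

## 6 Related works and limits

Earlier algorithms for learning MNs bound the degree (Abbeel et al., 2006) or the total coupling at each node (Klivans and Meka, 2017). For ferromagnetic models with hidden nodes, Bresler et al. (2019) and Goel (2020) bound the couplings and the Markov blankets of the observed variables. These methods return undirected models, and several recover the exact graph. Proposition 1 asks only for accuracy per variable. In exchange, it has no such bounds and returns a model that can be sampled and evaluated directly.

Local formulas for the entropy in a random order were proved under strong spatial mixing by Austin and Podder (2018). Biswal et al. (2026) use a learned MN to choose the order of an autoregressive model. Liu and Yin (2026) approximate log-supermodular partition functions in subexponential time, when the weights are known. The closest analogue of Theorem 1 that we know is Gaussian: graph Laplacians have sparse approximate Cholesky factors in a random elimination order (Kyng and Sachdeva, 2016).

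Several ingredients of the proof come from elsewhere.

- The choice of the window is a form of the pinning argument (Montanari, 2008).
- Lemma 2 combines Friedgut's argument with the digit encoding of Bourgain et al. (1992). Graham and Grimmett (2006) used sequential generation to transfer influence theorems to MTP₂ measures.
- The computation in Lemma 3 is that of the transport proof of the four functions theorem (Gozlan et al., 2021).
- The cost of a policy comes from the sequential perturbation formula of Hazan and Jaakkola (2012).
- Case (b) of Lemma 4 combines Razborov's argument with the simulation of negations on a slice due to Berkowitz (1982).

Two examples delimit the theorem. First, attractiveness cannot be dropped. For large even $n$, the Gilbert–Varshamov bound gives a binary linear code of dimension $n/2$ whose dual distance exceeds $n/10$. Under the uniform distribution on this code, any set of at most $n/10$ variables is independent and uniform. Thus $\mathcal L_k=(n/2)\ln2$ in every order when $k+1\le n/10$. Like every distribution, this one is a limit of marginals of pairwise models with couplings of both signs (Le Roux and Bengio, 2008).

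Second, $k$ must grow at least like $1/\varepsilon$. Let the variables be independent with mean $\Theta$, given a uniform $\Theta\in(0,1)$. Discretizing $\Theta$ and encoding it in unary by hidden nodes shows that this is a limit of pairwise attractive models. The mean variance of $\Theta$ given $k$ variables is $1/(6(k+2))$, and $I(\Theta;X)\le\ln(n+1)$. Pinsker's inequality then gives
$$\mathcal L_k\ge\frac{n}{3(k+2)}-\ln(n+1).$$

Our constant $C$ is large, so the proven values of $k$ are not practical. We do not know whether $k$ can be polynomial in $1/\varepsilon$ in case (a), or independent of $n$ in case (b).
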